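\documentclass[reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sgt}{\overline{S}_{\gamma,\theta}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title[Sampling with unknown lattices]{Sampling in a Union of Shift-Invariant Spaces with Unknown Lattices}
\author{Claude}
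\date{Autonomous unpublished manuscript}

\begin{abstract}
The theory of Lu and Do for sampling in a union of shift-invariant spaces, extended by Anastasio and Cabrelli to frame generators, requires a common lattice of translations. In this article we find the minimal rate of stable sampling when the lattices are also unknown. Each subspace is spanned by finitely many generators, each translated along its own lattice. We assume that the generators are bandlimited to a fixed cube, that the lattices stay in a compact set, and that the lattices and the Fourier transforms of the generators form a family definable in an o-minimal structure. We attach a mean dimension to the sum of two such subspaces, which need not be closed, and show that the supremum of these dimensions is the critical density. No stable set of point samples has smaller density. At every larger density, almost every periodic set with large enough period is stable on the whole union.
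\end{abstract}

\maketitle

\section{Introduction}

Lu and Do \cite{LD08} proposed to study sampling for signals that are only known to lie in one of many subspaces. Their model covers sparse signals, multiband signals with unknown bands and echoes with unknown delays. Its basic question is how few samples determine such a signal in a stable way.

To be more precise, let $\chi=\bigcup_{\gamma}S_\gamma$ be a union of closed subspaces of $L^2(\R^n)$. A linear sampling operator is stable on $\chi$ exactly when it is stable, with common constants, on all the sums $S_\gamma+S_\theta$. If the $S_\gamma$ are finitely generated shift-invariant spaces (SISs) for the lattice $\Z^n$, these sums can be analyzed one fiber at a time. In this way Lu and Do obtained conditions for stability and a lower bound for the sampling rate. Anastasio and Cabrelli \cite{AC09} showed that neither Riesz bases nor closed sums are needed for this.

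Such lower bounds are known to be attained, or approached, for several special unions. Multiband signals with unknown bands were treated by Feng and Bresler \cite{FB96} and by Mishali and Eldar \cite{ME09}, and through universal sampling sets by Olevskii and Ulanovskii \cite{OU08} and by Matei and Meyer \cite{MM10}. Eldar \cite{Eld09} considered a few active generators out of a finite list. Gedalyahu and Eldar \cite{GE10} considered unknown delays of a pulse train of known period. For a single space, sampling near Landau's density \cite{Lan67} is possible for every compact spectrum (see \cite{BV24} and its references) and for special generators \cite{GRS18,UZ24}. Random periodic patterns were studied in \cite{ACR23}.

In the unions just mentioned, all the subspaces are invariant under one known lattice. A receiver that listens to $K$ transmitters, however, observes
\begin{equation}\label{model}
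f(x)=\sum_{j=1}^K e^{2\pi i\omega_jx}\sum_{k\in\Z}c_{j,k}\,\phi_j\Big(\frac{x-\tau_j}{a_j}-k\Big),
\end{equation}
and the symbol periods $a_j$ may be as uncertain as the delays $\tau_j$ and the carriers $\omega_j$. Independent clocks and wideband Doppler scaling both have this effect.

Two obstacles keep the existing theory from applying to \eqref{model}. The first is that incommensurate lattices have duals that generate a dense group. The fibers are then infinite-dimensional, and even the expected rate has to be defined. The second is that the sums fail to be closed in the simplest cases, so the norm of a signal does not control its coefficients. In spite of this, the stability constants have to be uniform while the ratios $a_i/a_j$ run through all rational and irrational values in an interval.

In this article we determine the minimal rate for unions of this kind, in any dimension. We assume that the generators are bandlimited to a fixed cube and that the lattices stay in a compact set. We also assume that the lattices and the Fourier transforms of the generators depend on finitely many parameters in a definable way, a condition satisfied by \eqref{model} for the usual piecewise analytic spectra and bounded parameters. We define a mean dimension $d$, which for the lattice $\Z^n$ is the integral of the dimension function, and put
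$$D(\chi)=\sup_{\gamma,\theta}\,d\big(\overline{S_\gamma+S_\theta}\big).$$
Our main result, Theorem \ref{main}, says that stable point sampling on $\chi$ requires density at least $D(\chi)$, and that at any larger density almost every periodic set of large period is stable on $\chi$. We assume no Riesz or frame condition and no separation between the parameters. For \eqref{model} with $a_j\geq a_{\min}$, every density above $2K/a_{\min}$ suffices, however large the bandwidth is. The argument is by compactness, so it gives neither explicit constants nor an algorithm, and it does not decide what happens at the critical density.

The proof replaces the fibers by finite windows. We multiply a signal by finitely many exponentials whose frequencies are almost invariant under all the dual lattices. The result lies in a translation-invariant space of vector functions, with almost the right dimension per component. Generic points sample a nonzero quotient of such a space, and analyticity shows that a quotient is enough. Several ingredients come from other sources: weak limits \cite{Beu89}, the comparison argument of \cite{RS95}, the approximation of dimensions along F{\o}lner sets \cite{Ele03}, destabilizing subspaces \cite{HN75}, and a stationarity argument from the theory of secant varieties \cite{BC23}.

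The rest of the article is arranged as follows. Section \ref{sec2} collects notation and known results. In Section \ref{sec3} we define the mean dimension and prove the necessary condition. Section \ref{sec4} treats unions of finite-dimensional spaces of vector trigonometric polynomials. The main theorem is stated, applied and proved in Section \ref{sec5}. In Section \ref{sec6} we examine the sum of two SISs with incommensurate lattices.

\section{Preliminaries}\label{sec2}

We write $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$ and $\T^n=\R^n/\Z^n$. Cubes have sides parallel to the axes. For a closed cube $B$, the space $PW_B$ consists of the $f\in L^2(\R^n)$ with $\hat f=0$ outside $B$. We identify a closed subspace $J$ with its orthogonal projection $P_J$ when we speak of limits or of definability.

A set $\Lambda\subset\R^n$ is \emph{relatively separated} if the number of its points in a unit cube is bounded. Its lower density is
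$$D^-(\Lambda)=\liminf_{R\to\infty}\,\inf_{y}\,R^{-n}\,\#\big(\Lambda\cap(y+[0,R]^n)\big).$$
The Plancherel--P\'olya inequality states that
\begin{equation}\label{PP}
\sum_{l\in\Z^n}\,\sup_{l+[0,1]^n}\big(|f|^2+|\nabla f|^2\big)\leq C_B\|f\|^2\qquad\forall\,f\in PW_B .
\end{equation}
Hence the \emph{sampling operator} $A_\Lambda f=\{f(\lambda)\}_{\lambda\in\Lambda}$ is bounded on $PW_B$ for every relatively separated $\Lambda$.

\begin{definition}
An operator $A$ is \emph{stable} on a set $\chi$ if there are constants $0<\alpha\leq\beta<\infty$ with
$$\alpha\|f-g\|^2\leq\|Af-Ag\|^2\leq\beta\|f-g\|^2\qquad\forall\,f,g\in\chi.$$
\end{definition}

\begin{proposition}[\cite{LD08,AC09}]\label{sums}
A bounded linear operator is stable on a union of subspaces $\bigcup_\gamma S_\gamma$ with constants $\alpha,\beta$ if and only if it is stable with these constants on every $\Sgt:=\overline{S_\gamma+S_\theta}$.
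\end{proposition}

We will use Tur\'an's lemma in the following form.

\begin{proposition}[see \cite{Naz93}]\label{turan}
There is an absolute constant $C$ such that, if $p(s)=\sum_{j=1}^Mc_je^{i\nu_js}$ with real $\nu_j$ and $E\subset I$ are intervals, then $\sup_I|p|\leq (C|I|/|E|)^{M-1}\sup_E|p|$.
\end{proposition}

We fix an o-minimal structure on the real field. This is a collection of subsets of the spaces $\R^N$, called \emph{definable}, which contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\R$ are finite unions of points and intervals. A map is definable if its graph is. A \emph{definable family} consists of the sections of one definable set or map. Anything described by a first order formula in definable objects is definable. The reader may keep in mind the structure $\R_{\rm an}$, generated by the restrictions to compact cubes of functions that are analytic in a neighborhood of the cube.

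Parts i)--iii) of the next proposition can be found in \cite{Dri98,DM96}. For part iv) see \cite{LS04} and the references there.

\begin{proposition}\label{omin}\
\begin{enumerate}
\item[i)] For a definable family of subsets of $\R$ there is $c$ such that each member is a union of at most $c$ points and intervals. For a definable family of functions $\R\to\R$ there is $c$ such that each member is continuous and monotone on the intervals left after removing at most $c$ points.
\item[ii)] The boundary of a definable set has measure zero. For each $r$, a definable function on $\R^n$ is $C^r$ outside a closed definable set of measure zero.
\item[iii)] A definable set of dimension $e$ contains a $C^1$ submanifold of dimension $e$, and has measure zero in $\R^N$ if $e<N$. Definable maps do not increase dimension. If a definable map has image of dimension at most $q$ and fibers of dimension at most $e$, its domain has dimension at most $q+e$.
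\item[iv)] The Hausdorff limits of a definable family of nonempty compact subsets of a fixed cube form a definable family.
\end{enumerate}
\end{proposition}

\section{The sampling operator}\label{sec3}

Given functions $\Phi=(\phi_1,\dots,\phi_K)$ and invertible real $n\times n$ matrices $a=(a_1,\dots,a_K)$, let
$$S(\Phi,a)=\overline{\operatorname{span}}\{\phi_j(\cdot-a_jk):k\in\Z^n,\ 1\leq j\leq K\}.$$
The closure of the sum of two such spaces is of the same form, with $2K$ generators. In this section $V=S(\Phi,a)$ is fixed and $\phi_j\in PW_B$.

Let $b_j=(a_j^T)^{-1}$. The dual lattices $H_j=b_j\Z^n$ generate a countable group $H\subset\R^n$, which may be dense. We enlarge $B$ so that it contains the fundamental domains $B_j=b_j[0,1)^n$. For $\xi\in\R^n$ and a coset $c\in H/H_j$, consider the finitely supported sequence
$$v_{j,c}(\xi)=\{\hat\phi_j(\xi+\nu)\mathbf 1_c(\nu)\}_{\nu\in H}.$$

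\begin{definition}
The \emph{fiber space} $J_V(\xi)\subset\ell^2(H)$ is the closed span of all the $v_{j,c}(\xi)$. With $\{e_\nu\}$ the standard basis of $\ell^2(H)$, the \emph{mean dimension} of $V$ is
$$d(V)=\int_{\R^n}\|P_{J_V(\xi)}e_0\|^2\,d\xi .$$
\end{definition}

A translation of the index gives
\begin{equation}\label{cov}
\|P_{J_V(\xi)}e_\nu\|=\|P_{J_V(\xi+\nu)}e_0\|\qquad\forall\,\nu\in H .
\end{equation}
So, if every $a_j$ is the identity, $J_V$ is the usual range function and $d(V)=\int_{[0,1)^n}\dim J_V(\omega)\,d\omega$.

For a finite set $\Omega\subset H$ we define two subspaces of $\C^\Omega$. The space $W_\Omega(\xi)$ is spanned by the restrictions to $\Omega$ of all the $v_{j,c}(\xi)$. The space $W^\circ_\Omega(\xi)$ is spanned by those $v_{j,c}(\xi)$ that are supported in $\Omega$. Both are zero for $\xi\notin B-\Omega$. Put
$$h(\Omega)=\int\dim W_\Omega(\xi)\,d\xi,\qquad h^\circ(\Omega)=\int\dim W^\circ_\Omega(\xi)\,d\xi .$$

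\begin{lemma}\label{rel}\
\begin{enumerate}
\item[i)] If $f\in V$, then $\{\hat f(\xi+\nu)\}_{\nu\in\Omega}\in W_\Omega(\xi)$ for a.e.\ $\xi$.
\item[ii)] If $G\in L^2(\R^n,\C^\Omega)$ and $\hat G(\xi)\in W^\circ_\Omega(\xi)$ for a.e.\ $\xi$, then the function $\sum_{\nu\in\Omega}e^{2\pi i\nu\cdot x}G_\nu(x)$ belongs to $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part i) holds for $f=\phi_j(\cdot-a_jk)$, because $\nu\mapsto e^{-2\pi i a_jk\cdot(\xi+\nu)}$ is constant on the cosets of $H_j$. It passes to linear combinations and to limits in $L^2$.

For ii), let $f\perp V$. The $H_j$-periodization of $\hat f\,\overline{\hat\phi_j}$ has zero Fourier coefficients, so it vanishes a.e. Thus $\{\hat f(\xi+\nu)\}_{\nu\in\Omega}\perp W^\circ_\Omega(\xi)$ for a.e.\ $\xi$. The inner product of $f$ with the given function is $\int\sum_\nu\hat f(\xi+\nu)\overline{\hat G_\nu(\xi)}\,d\xi=0$.
\end{proof}

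We will use the windows
$$\Omega_\ell=\{b_1k_1+\dots+b_Kk_K:\ k_j\in\Z^n,\ |k_j|_\infty\leq\ell\}\subset H .$$
Choose an integer $\kappa\geq1$ such that $H_j\cap(B-B)\subset\Omega_\kappa$ for all $j$. It can be chosen in terms of $B$ and an upper bound for the norms $\|a_j\|$.

\begin{proposition}\label{folner}
For every $\eps>0$ there is $\ell_0$, depending only on $n,K,B,\kappa$ and $\eps$, such that for some $\ell\in[\kappa,\ell_0]$ we have $\#\Omega_{\ell+\kappa}\leq(1+\eps)\#\Omega_{\ell-\kappa}$ and
$$d(V)-\eps\leq\frac{h^\circ(\Omega_\ell)}{\#\Omega_\ell}\leq d(V)\leq\frac{h(\Omega_\ell)}{\#\Omega_\ell}\leq d(V)+\eps .$$
\end{proposition}

\begin{proof}
The compression of $P_{J_V(\xi)}$ to $\C^\Omega$ is a positive contraction. It is the identity on $W_\Omega^\circ(\xi)$ and its range lies in $W_\Omega(\xi)$. So its trace is between the dimensions of these two spaces. Integrating and using \eqref{cov},
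$$h^\circ(\Omega)\leq d(V)\,\#\Omega\leq h(\Omega).$$

Two points in the support of $v_{j,c}(\xi)$ differ by an element of $\Omega_\kappa$. Hence, if $v_{j,c}(\xi)$ is not supported in $\Omega_\ell$, its restriction to $\Omega_\ell$ is supported in $\{\nu\in\Omega_\ell\setminus\Omega_{\ell-\kappa}:\xi+\nu\in B\}$. This gives
$$h(\Omega_\ell)\leq h^\circ(\Omega_\ell)+|B|\,(\#\Omega_\ell-\#\Omega_{\ell-\kappa}).$$

Let $\eps'=\min(\eps,\eps/|B|)$. If $\#\Omega_{\ell+\kappa}>(1+\eps')\#\Omega_{\ell-\kappa}$ for $\ell=\kappa,3\kappa,\dots,(2i-1)\kappa$, then
$$(1+\eps')^i<\#\Omega_{2i\kappa}\leq(4i\kappa+1)^{nK},$$
which bounds $i$. The first $\ell$ in this list for which the inequality fails has the required properties.
\end{proof}

The mean dimension never exceeds the number of coefficients per unit volume.

\begin{proposition}\label{count}
We have $d(V)\leq\sigma:=\sum_j|\det a_j|^{-1}$. Equality holds if, for a.e.\ $\xi$, the sequences $v_{j,c}(\xi)$ are linearly independent.
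\end{proposition}

\begin{proof}
Call the unique $\nu\in c$ with $\xi+\nu\in B_j$ the anchor of the pair $(j,c)$. The number of pairs with anchor in a finite set $\Omega$ is $\sum_j\sum_{\nu\in\Omega}\mathbf 1_{B_j}(\xi+\nu)$, and its integral is $\sigma\,\#\Omega$. The anchor differs from each point in the support of $v_{j,c}(\xi)$ by an element of $\Omega_\kappa$. Therefore $h^\circ(\Omega_\ell)\leq\sigma\,\#\Omega_{\ell+\kappa}$, and under independence $h^\circ(\Omega_\ell)\geq\sigma\,\#\Omega_{\ell-\kappa}$. Now apply Proposition \ref{folner} and let $\eps\to0$.
\end{proof}

We can now prove the necessary condition, by the method of \cite{RS95}.

\begin{theorem}\label{nec}
If $\Lambda$ is relatively separated and $A_\Lambda$ is stable on $V$, then $D^-(\Lambda)\geq d(V)$.
\end{theorem}

\begin{proof}
Fix a finite set $\Omega\subset H$ with $M\geq1$ elements. Let $\Pi(\xi)$ be the matrix of the projection onto $W^\circ_\Omega(\xi)$, and let $g_{\nu\mu}$ be the bandlimited function with Fourier transform $\Pi_{\nu\mu}$. By Lemma \ref{rel}, the functions
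$$u_{y,\mu}(x)=\sum_{\nu\in\Omega}e^{2\pi i\nu\cdot x}g_{\nu\mu}(x-y),\qquad y\in\R^n,\ \mu\in\Omega,$$
belong to $V$. For $f\in L^2(\R^n)$, the vector function $y\mapsto\{\langle f,u_{y,\mu}\rangle\}_\mu$ has Fourier transform $\Pi(\xi)\{\hat f(\xi+\nu)\}_\nu$. Thus
\begin{equation}\label{bessel}
\sum_\mu\int|\langle f,u_{y,\mu}\rangle|^2dy\leq M\|f\|^2 .
\end{equation}
Also, $\sum_\mu\|u_{y,\mu}\|^2$ is an exponential sum in $y$ with constant term $\sum_{\nu,\mu}\|g_{\nu\mu}\|^2=h^\circ(\Omega)$. Its average over a cube $Q$ tends to $h^\circ(\Omega)$ as the side of $Q$ grows, uniformly in the position of $Q$.

Let $A$ be the restriction of $A_\Lambda$ to $V$, with lower constant $\alpha$. Its left inverse $A^\dagger=(A^*A)^{-1}A^*$ has norm at most $\alpha^{-1/2}$. Put $Q'=Q+[-s,s]^n$ and $V_Q=A^\dagger\ell^2(\Lambda\cap Q')$. For $y\in Q$,
$$\operatorname{dist}(u_{y,\mu},V_Q)^2\leq\alpha^{-1}\sum_{\lambda\in\Lambda\setminus Q'}\Big(\sum_\nu|g_{\nu\mu}(\lambda-y)|\Big)^2\leq\eta(s),$$
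where, by \eqref{PP}, $\eta(s)$ is independent of $Q$ and tends to $0$ as $s\to\infty$. Summing \eqref{bessel} over an orthonormal basis of $V_Q$, we get
$$M\,\#(\Lambda\cap Q')\geq\sum_\mu\int_Q\|P_{V_Q}u_{y,\mu}\|^2dy\geq\int_Q\sum_\mu\|u_{y,\mu}\|^2dy-M\eta(s)|Q| .$$
Letting first $|Q|$ and then $s$ tend to infinity gives $D^-(\Lambda)\geq h^\circ(\Omega)/M$. The theorem follows from Proposition \ref{folner}.
\end{proof}

\section{Union of finite-dimensional subspaces}\label{sec4}

This section deals with $\C^M$-valued trigonometric polynomials on $\T^n$. Each sample is a vector, and we want it to count as $M$ conditions as far as possible.

For a finite-dimensional space $\QQ$ of such polynomials, let $\QQ(x)=\{p(x):p\in\QQ\}$ and $\rho(\QQ)=\max_x\dim\QQ(x)$. The rank of an analytic matrix is maximal almost everywhere, so $\dim\QQ(x)=\rho(\QQ)$ for a.e.\ $x$.

\subsection{The one-to-one condition for a single subspace}

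The first lemma adapts the stationarity argument of Blomenhofer and Casarotti \cite{BC23}, who trace it to \AA dlandsvik and Nenashev. Thresholds of a similar form occur for random Reed--Solomon codes \cite{LMS24}.

\begin{lemma}\label{stationary}
Let $\PP$ be a finite-dimensional space of $\C^M$-valued trigonometric polynomials and let $t\in\N$. Suppose that $\dim\QQ\leq t\rho(\QQ)$ for every subspace $\QQ\subset\PP$. Then, for almost every choice of $t+M$ points of $\T^n$, no nonzero element of $\PP$ vanishes at all of them.
\end{lemma}

\begin{proof}
Let $x_1,x_2,\dots$ be independent uniform points of $\T^n$, and let $\NN_s$ be the space of $p\in\PP$ that vanish at $x_1,\dots,x_s$. Almost surely, $\dim\NN_s$ is equal to a constant $k_s$. By Fubini's theorem, $\rho(\NN_s)=k_s-k_{s+1}$ almost surely.

Suppose that $k_{t+M}>0$. Then $\rho(\NN_t)\geq\dots\geq\rho(\NN_{t+M})$ are $M+1$ constants in $\{1,\dots,M\}$. Hence $\rho(\NN_{s-1})=\rho(\NN_s)=:\rho\geq1$ for some $s>t$. Define
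$$\CC=\{p\in\PP:\ p(x)\in\NN_s(x)\text{ for a.e.\ }x\}.$$
Then $\NN_s\subset\CC$ and $\rho(\CC)=\rho$. The space $\CC$ is a measurable function of $x_1,\dots,x_s$, being the kernel of the form $\int\operatorname{dist}(p(x),\NN_s(x))^2dx$, and it is symmetric in these points.

Since $\NN_s(x)=\NN_{s-1}(x)$ for a.e.\ $x$, the space $\CC$ agrees almost surely with a function that does not depend on $x_s$. By symmetry the same is true for each of the other points. So $\CC$ is almost surely equal to a fixed subspace, which we also call $\CC$.

For $0\leq i<s$, the space $\CC\cap\NN_i$ depends only on $x_1,\dots,x_i$. It lies between $\NN_s$ and $\CC$, so $\rho(\CC\cap\NN_i)=\rho$. Vanishing at $x_{i+1}$ therefore lowers its dimension by $\rho$, almost surely. We conclude that $\dim\CC\geq s\rho>t\rho(\CC)$, against the hypothesis.
\end{proof}

When each Fourier coefficient is restricted separately, the hypothesis can be tested in $\C^M$.

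\begin{lemma}\label{leading}
Let $\Xi\subset\Z^n$ be finite, and let $J_l\subset\C^M$, $l\in\Xi$, be subspaces such that
\begin{equation}\label{slope}
\sum_{l\in\Xi}\dim(J_l\cap Y)\leq t\dim Y\qquad\text{for every subspace }Y\subset\C^M .
\end{equation}
Then $\PP=\{\sum_{l\in\Xi}w_le^{2\pi il\cdot x}:w_l\in J_l\}$ satisfies the hypothesis of Lemma \ref{stationary}.
\end{lemma}

\begin{proof}
Order $\Z^n$ lexicographically and let $\QQ\subset\PP$ be nonzero. Let $Y_l$ be the space of $l$-th coefficients of those $p\in\QQ$ that have no frequency greater than $l$, and put $Y=\sum_lY_l$. Since $Y_l\subset J_l\cap Y$, we have $\dim\QQ=\sum_l\dim Y_l\leq t\dim Y$.

Choose $p_1,\dots,p_e\in\QQ$ whose leading coefficients form a basis of $Y$. The order is compatible with addition, so $p_1\wedge\dots\wedge p_e$ has a nonzero leading coefficient. Thus $\rho(\QQ)\geq\dim Y$.
\end{proof}

\subsection{The one-to-one condition for a family}

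Each parameter costs one more point. Parameter counts of this type go back at least to Sontag \cite{Son02}.

\begin{theorem}\label{finite}
Let $Z$ be a definable set of dimension at most $q$. Let $J_{z,l}\subset\C^M$, $l\in\Xi$, depend definably on $z\in Z$ and satisfy \eqref{slope} for every $z$, with the same $t\in\N$. Let $\PP_z$ be the corresponding spaces of polynomials. If $m\geq t+M+q$, then for almost every $(x_1,\dots,x_m)\in(\T^n)^m$, evaluation at these points is one-to-one on every $\PP_z$.
\end{theorem}

\begin{proof}
Let $E_z$ be the set of configurations for which evaluation is not one-to-one on $\PP_z$. Regarding $\T^n$ as a real algebraic subset of $\C^n$, the $E_z$ form a definable family.

We claim that $\dim E_z<nm-q$. Otherwise $E_z$ contains a $C^1$ submanifold of dimension at least $nm-q$. Near a point of it, some $nm-q$ of the angular coordinates define a submersion. The other $q$ coordinates belong to at most $q$ of the points $x_i$, and we delete those points. The projection of $E_z$ to the remaining points has nonempty interior. It consists of configurations of at least $t+M$ points at which some nonzero element of $\PP_z$ vanishes. This contradicts Lemmas \ref{stationary} and \ref{leading}.

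By Proposition \ref{omin} iii), the set $\bigcup_zE_z$ has dimension less than $nm$, and so it has measure zero.
\end{proof}

\section{Sampling in a union of shift-invariant spaces with unknown lattices}\label{sec5}

\subsection{The critical density}

We first state the theorem and give some applications. Its proof closes the section.

\begin{definition}
Let $S_\gamma=S(\Phi_\gamma,a_\gamma)$, $\gamma\in\Gamma$, be spaces with $K$ generators $\phi_{\gamma,j}$ and matrices $a_{\gamma,j}$. The union $\chi=\bigcup_{\gamma\in\Gamma}S_\gamma$ is \emph{tame} if
\begin{enumerate}
\item[a)] all the $\phi_{\gamma,j}$ belong to $PW_B$ for one cube $B$;
\item[b)] the matrices $a_{\gamma,j}$ and their inverses are uniformly bounded;
\item[c)] $\Gamma$ is a definable set, and the maps $\gamma\mapsto a_{\gamma,j}$ and $(\gamma,\xi)\mapsto\hat\phi_{\gamma,j}(\xi)$ are definable.
\end{enumerate}
We write $D(\chi)=\sup_{\gamma,\theta\in\Gamma}d(\Sgt)$.
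\end{definition}

\begin{theorem}\label{main}
Let $\chi$ be a tame union.
\begin{enumerate}
\item[i)] If $\Lambda$ is relatively separated and $A_\Lambda$ is stable on $\chi$, then $D^-(\Lambda)\geq D(\chi)$.
\item[ii)] For every $D>D(\chi)$ there is $L_0$ with the following property. For every real $L\geq L_0$, every integer $m\geq DL^n$ and almost every $(x_1,\dots,x_m)\in(\R^n)^m$, the operator $A_\Lambda$ is stable on $\chi$, where
\begin{equation}\label{per}
\Lambda=\{x_1,\dots,x_m\}+L\Z^n .
\end{equation}
\end{enumerate}
\end{theorem}

The set \eqref{per} has density $m/L^n$, so $D(\chi)$ is the infimum of the densities of stable sampling sets. Applied to a single space $V$ with definable generators, the theorem also shows that $d(V)$ does not depend on the choice of such generators and of the lattices.

Call a function on $\R$ \emph{piecewise analytic} if it vanishes outside finitely many bounded intervals and agrees, on each of them, with a function that is analytic near its closure. The spectra of the sinc, raised cosine and root raised cosine pulses are of this type.

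\begin{corollary}\label{users}
Let $\hat\phi_1,\dots,\hat\phi_K$ be piecewise analytic. Let $\chi$ be the union of the closed subspaces spanned by the signals \eqref{model}, over all $a_j\in[a_{\min},a_{\max}]\subset(0,\infty)$, $\tau_j\in[0,a_{\max}]$ and $|\omega_j|\leq\omega_{\max}$. Then $\chi$ is tame and $D(\chi)\leq2K/a_{\min}$. Equality holds if all the $\phi_j$ are equal to one function $\phi$ with $\hat\phi\neq0$ a.e.\ on an interval of length $2K$.
\end{corollary}

\begin{proof}
The generators have Fourier transforms $a_je^{-2\pi i\tau_j(\xi-\omega_j)}\hat\phi_j(a_j(\xi-\omega_j))$, which are definable in $\R_{\rm an}$. The bound follows from Proposition \ref{count}. For equality, take all the periods equal to $a_{\min}$, all the carriers equal to $0$, and $2K$ distinct delays in $[0,a_{\min})$. For a.e.\ $\xi$ the $2K$ sequences $v_{j,c}(\xi)$ are independent, since on $2K$ consecutive indices they form a Vandermonde matrix with rescaled rows and columns.
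\end{proof}

Generators that are not bandlimited can be sampled after a filter.

\begin{corollary}
Let $\chi=\bigcup_\gamma S(\Phi_\gamma,a_\gamma)$ have generators in $L^2(\R^n)$, and let $\hat\psi$ be bounded with compact support. Suppose that the union $\chi_\psi$ generated by the $\psi*\phi_{\gamma,j}$ is tame. If $f\mapsto\psi*f$ is stable on $\chi$, then Theorem \ref{main} holds for the operator $f\mapsto A_\Lambda(\psi*f)$, with $D(\chi_\psi)$ in place of $D(\chi)$. Otherwise this operator is not stable on $\chi$ for any relatively separated $\Lambda$.
\end{corollary}

\begin{proof}
In the first case, convolution maps each $\Sgt$ isomorphically onto the corresponding space for $\chi_\psi$, with uniform constants. The second case follows from \eqref{PP}.
\end{proof}

We also obtain universal sampling sets in the sense of \cite{OU08}. For instance, one set can serve in Corollary \ref{users} for every $K$ and $a_{\min}$ with $2K/a_{\min}$ below its density, the pulses being taken from a given countable list.

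\begin{corollary}
Let $\chi_1,\chi_2,\dots$ be tame unions with $D(\chi_i)<D$ for all $i$, and let $0<\eta<D^{-1/n}/2$. There is a set $\Lambda=\{D^{-1/n}k+\delta_k\}_{k\in\Z^n}$ with $|\delta_k|\leq\eta$ such that $A_\Lambda$ is stable on each $\chi_i$.
\end{corollary}

\begin{proof}
Let $X$ be the closure, in the supremum norm, of the periodic sequences $\{\delta_k\}$ bounded by $\eta$. By \eqref{PP}, the sequences that give a stable operator on $\chi_i$ form an open subset of $X$. This subset is dense by Theorem \ref{main} ii), applied with $L=qD^{-1/n}$ and $m=q^n$, where $q$ is a large multiple of the period of a given sequence. Baire's theorem completes the proof.
\end{proof}

\begin{remark}
Condition c) cannot be omitted. Let $\{f_i\}$ be dense in $PW_B$ and let $S_i$ be the closed span of the integer translates of $f_i$. Then $D(\chi)\leq2$. But $\chi$ is dense in $PW_B$, so stable sampling on $\chi$ requires density at least $|B|$ by \cite{Lan67}.
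\end{remark}

\subsection{Some lemmas}

A \emph{range function} on a closed cube $B'$ will be a map $W$ from $\R^n$ to the subspaces of $\C^M$ that is zero outside $B'$. We need a uniqueness theorem for vector functions whose Fourier transforms take values in $W$. Our functions will have polynomial growth, so this has to be understood in the sense of distributions.

\begin{definition}
Fix $r\in\N$. A $\C^M$-valued distribution $u$ of order at most $r$ is \emph{subordinate} to $W$ if, for every $\xi_0\in\R^n$, there is a $C^r$ matrix function $N$ near $\xi_0$ such that $\ker N(\xi_0)=W(\xi_0)$ and $Nu=0$ near $\xi_0$.
\end{definition}

\begin{lemma}\label{unique}
Let $\{W_z\}$ be a definable family of range functions on $B'$, and let $0<t<D$. For all large $L$, all $m\geq DL^n$ and almost every $(x_1,\dots,x_m)$, the set \eqref{per} has the following property. Suppose that
\begin{equation}\label{cslope}
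\int\dim(W_z(\xi)\cap Y)\,d\xi\leq t\dim Y\qquad\text{for every subspace }Y\subset\C^M .
\end{equation}
If $F$ is a continuous function of polynomial growth, $\hat F$ is subordinate to $W_z$ and $F$ vanishes on $\Lambda$, then $F=0$.
\end{lemma}

\begin{proof}
The functions $\xi\mapsto\dim(W_z(\xi)\cap Y)$ form a bounded definable family supported in $B'$. By Proposition \ref{omin} i), they have uniformly bounded variation on lines parallel to the axes. In one variable, an integral and a Riemann sum of step $1/L$ differ by at most the variation divided by $L$. Replacing integrals by sums one variable at a time, we see that for $L\geq1$ condition \eqref{cslope} implies
\begin{equation}\label{dslope}
\sum_{l\in\Z^n}\dim\big(W_z(\omega+l/L)\cap Y\big)\leq t_L\dim Y\qquad\forall\,\omega,\ \forall\,Y,
\end{equation}
where $t_L=\lceil tL^n+CL^{n-1}\rceil$ and $C$ depends only on the family.

The pairs $(z,\omega)$ with $\omega\in[0,1/L]^n$ that satisfy the inequality in \eqref{dslope} for all $Y$ form a definable set. Its dimension is bounded by a number $q$ independent of $L$, and only a finite set $\Xi$ of indices $l$ contributes to the sum. For large $L$ we have $DL^n\geq t_L+M+q$. Take points $x_i$ such that the $x_i/L$ satisfy the conclusion of Theorem \ref{finite} for $J_{(z,\omega),l}=W_z(\omega+l/L)$. Almost every choice does.

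Now let $F$ be as in the statement. Then $\hat F$ is supported in $B'$. Up to a constant, the values $F(x_i+Lk)$ are the Fourier coefficients of the $L^{-1}\Z^n$-periodization of $e^{2\pi ix_i\cdot\xi}\hat F(\xi)$, so this periodization vanishes. Fix $\omega_0\in[0,1/L]^n$ and put $u_l=\hat F(\cdot+l/L)$. Near $\omega_0$ we have
$$\sum_{l\in\Xi}e^{2\pi il\cdot x_i/L}u_l=0\quad(1\leq i\leq m),\qquad N_lu_l=0\quad(l\in\Xi),$$
where $N_l$ is $C^r$ and $\ker N_l(\omega_0)=W_z(\omega_0+l/L)$. By the choice of the points, the matrix of this system is one-to-one at $\omega_0$. So it has a $C^r$ left inverse near $\omega_0$, and all the $u_l$ vanish there. Since $\omega_0$ is arbitrary, $\hat F=0$.
\end{proof}

To pass to the limit in a range function we need bounds on its derivatives. These hold outside a small set.

\begin{lemma}\label{regular}
Let $\{P_z\}$ be a bounded definable family of matrix functions on a cube $B'$, and let $r\in\N$ and $\eps>0$. There are a constant $C_0$ and a division of $B'$ into congruent cubes with the following property. Call a cube \emph{regular} for $z$ if, in its interior, $P_z$ is $C^{r+1}$ with all derivatives up to that order bounded by $C_0$. Then, for every $z$, the cubes that are not regular have total measure at most $\eps$.
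\end{lemma}

\begin{proof}
For a definable family of bounded real functions $u$ on $B'$, Proposition \ref{omin} i) gives $\int|\partial_iu|\leq C\sup|u|$, with $C$ depending only on the family. We may assume that the entries of $P_z$ are bounded by $1$. Apply this estimate to the real and imaginary parts of the derivatives of order $j\leq r$ of the entries, redefined as zero where they do not exist or exceed $T^j$ in absolute value. Here $T>1$ is one more parameter of the family.

Let $E$ be the set of points of $B'$ near which $P_z$ is not $C^{r+1}$, or at which one of these derivatives, of some order $j\leq r+1$, exceeds $T^j$. Chebyshev's inequality, Proposition \ref{omin} ii) and induction on $j$ give $|E|\leq C/T$, uniformly in $z$ and $T$.

Now thicken $E$ by $\delta\leq1$ in one coordinate at a time. The sets obtained form definable families, so they meet each line parallel to an axis in a bounded number of intervals. Each step thus adds at most $C\delta$ to the measure, and $|E+[-\delta,\delta]^n|\leq C/T+C\delta$. This last set contains every cube of side $\delta$ that meets $E$. It remains to take $T$ large and $\delta$ small.
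\end{proof}

The last lemma localizes a failure of stability.

\begin{lemma}\label{local}
Let $\Lambda$ be as in \eqref{per}. Let $f_k\in PW_B$ satisfy $\|f_k\|=1$ and $\|A_\Lambda f_k\|\to0$. Along a subsequence there are $y_k\in L\Z^n$ and $c_k>0$ such that the functions $g_k=c_kf_k(\cdot+y_k)$ satisfy $|g_k(x)|\leq C(1+|x|)^{n+1}$ and converge locally uniformly to a nonzero real-analytic function $g$ that vanishes on $\Lambda$.
\end{lemma}

\begin{proof}
Choose $\delta_k>0$ with $\|A_\Lambda f_k\|^2\leq\delta_k\to0$. For fixed $k$ and $Q_l=Ll+[0,L)^n$, put
$$u_l=\int_{Q_l}|f_k|^2,\qquad v_l=\delta_k^{-1}\sum_{\lambda\in\Lambda\cap Q_l}|f_k(\lambda)|^2 .$$
Let $w_l=c(1+|l|)^{-n-1}$ have sum $1$. The convolution $w*(u+v)$ has sum at most $2$, while $3u$ has sum $3$. Hence $(w*(u+v))_l<3u_l$ for some $l$. Take $y_k=Ll$ and $c_k=u_l^{-1/2}$. Then $\int_{Q_0}|g_k|^2=1$ and, for all $j\in\Z^n$,
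$$\int_{Q_j}|g_k|^2\leq\frac3{w_j},\qquad\sum_{\lambda\in\Lambda\cap Q_j}|g_k(\lambda)|^2\leq\frac{3\delta_k}{w_j}.$$
We have $g_k=g_k*\varphi$ for a fixed Schwartz function $\varphi$, so $g_k$ and $\nabla g_k$ are bounded by $C(1+|x|)^{n+1}$. A subsequence converges locally uniformly. The limit is nonzero and vanishes on $\Lambda$. It is real-analytic because its Fourier transform has compact support.
\end{proof}

\subsection{The stability condition}

\begin{proof}[Proof of Theorem \ref{main}]
Part i) follows from Proposition \ref{sums} and Theorem \ref{nec}. To prove ii), put $D_0=D(\chi)$ and $\eps=(D-D_0)/5$.

\smallskip
\emph{Step 1: the windows.} By a) and b), the same cube $B$ and the same $\kappa$ work in Section \ref{sec3} for all the spaces $\Sgt$. Proposition \ref{folner} gives $\ell_0$ such that each $\Sgt$ has a window $\Omega=\Omega_\ell$, $\ell\leq\ell_0$, with
\begin{equation}\label{total}
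\int\dim W_\Omega(\xi)\,d\xi\leq(D_0+\eps)M,\qquad M=\#\Omega .
\end{equation}
These windows have at most $M_0$ elements and lie in a fixed ball. So the sets $B-\Omega$ lie in a fixed closed cube $B'$. Put $r=M_0+2n+1$.

For each $M\leq M_0$, consider all the range functions $\xi\mapsto UW_\Omega(\xi)$. Here $\gamma,\theta\in\Gamma$ are arbitrary, $\Omega$ is a window $\Omega_\ell$ of $\Sgt$ with $\ell\leq\ell_0$ and $M$ elements, listed in any order, and $U\in GL_M(\C)$. Deciding whether two points of $\Omega$ lie in the same coset of a dual lattice involves only finitely many integer vectors, by b). Hence, by c), these range functions form a definable family. Let $\{P_z\}$ be the corresponding projections.

Apply Lemma \ref{regular} to these families, with a common division of $B'$. If a cube $Q$ is regular for $z$, then $P_z$ extends from the interior of $Q$ to a Lipschitz function on $Q$, with a uniform constant. Let $\mathcal L_Q$ be the set of all uniform limits of these extensions. For such functions, uniform convergence is the same as Hausdorff convergence of the graphs. So $\mathcal L_Q$ is a definable family, by Proposition \ref{omin} iv). Its members are projection valued and $C^r$ in the interior of $Q$.

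\smallskip
\emph{Step 2: the sampling set.} Choose $1\leq M'\leq M\leq M_0$, a surjective linear map $\pi:\C^M\to\C^{M'}$, a collection of cubes $Q$ of the division, and a member $P$ of $\mathcal L_Q$ for each of them. Define $W(\xi)=\operatorname{range}P(\xi)$ in the interiors of the chosen cubes, $W(\xi)=\C^M$ on the rest of $B'$, and $W(\xi)=0$ outside $B'$. Then put
\begin{equation}\label{Wprime}
W'(\xi)=\begin{cases}\pi W(\xi)&\text{if }\dim\pi W\text{ is constant near }\xi,\\ \C^{M'}&\text{otherwise.}\end{cases}
\end{equation}
By Proposition \ref{omin} ii), $W'=\pi W$ almost everywhere.

For each $M'$, the range functions $W'$ obtained from all these choices form a definable family. We apply Lemma \ref{unique} to these finitely many families, with $t=D_0+4\eps<D$. This determines $L_0$ and, for $L\geq L_0$ and $m\geq DL^n$, a set of configurations of full measure. Fix one of them, and let $\Lambda$ be the set \eqref{per}.

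The upper stability bound follows from \eqref{PP}. Suppose that the lower bound fails. By Proposition \ref{sums} there are $f_k\in\overline S_{\gamma_k,\theta_k}$ with $\|f_k\|=1$ and $\|A_\Lambda f_k\|\to0$. Let $g_k\to g$ be given by Lemma \ref{local}. We will pass to further subsequences without comment.

\smallskip
\emph{Step 3: passing to vector functions.} Let $\Omega^{(k)}$ be the window chosen for $\overline S_{\gamma_k,\theta_k}$ in Step 1. We may assume that $\#\Omega^{(k)}=M$ for all $k$. The exponentials $e^{-2\pi i\nu\cdot x}$, $\nu\in\Omega^{(k)}$, span a space of dimension $M$. We give it the supremum norm on the unit ball and choose an Auerbach basis $p_{k,1},\dots,p_{k,M}$, so that
\begin{equation}\label{auer}
\sup_{|x|\leq1}|p_{k,i}(x)|=1,\qquad\max_i|s_i|\leq\sup_{|x|\leq1}\Big|\sum_is_ip_{k,i}(x)\Big|\quad\forall\,s\in\C^M .
\end{equation}
Proposition \ref{turan}, applied on lines through the origin, gives $|p_{k,i}(x)|\leq C(1+|x|)^{M-1}$. This bound is uniform however close the frequencies are to each other. The frequencies are bounded, so as in Lemma \ref{local} we may assume that $p_{k,i}\to p_i$ locally uniformly, with $p_i$ real-analytic. By \eqref{auer} the $p_i$ are linearly independent. Define
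$$F_k=(p_{k,1}g_k,\dots,p_{k,M}g_k),\qquad F=(p_1g,\dots,p_Mg).$$
Then $F$ vanishes on $\Lambda$. Since $g$ is real-analytic and nonzero,
\begin{equation}\label{indep}
\text{the components of $F$ are linearly independent.}
\end{equation}

The Fourier transform of $e^{-2\pi i\nu\cdot x}g_k(x)$ is $c_ke^{2\pi iy_k\cdot\xi}e^{2\pi iy_k\cdot\nu}\hat f_k(\xi+\nu)$. So Lemma \ref{rel} i) shows that $\hat F_k(\xi)\in U_kW_{\Omega^{(k)}}(\xi)$ a.e., for some $U_k\in GL_M(\C)$. In other words, $\hat F_k=P_{z_k}\hat F_k$ for a member $P_{z_k}$ of the family of Step 1.

We have $|F_k(x)|\leq C(1+|x|)^{r-n-1}$ and $F_k\to F$ pointwise. Therefore the $\hat F_k$ are uniformly bounded as distributions of order $r$ supported in $B'$, and they converge to $\hat F$ on every $C^r$ test function of compact support.

We may assume that the regular cubes are the same for all the $z_k$. By the Arzel\`a--Ascoli theorem, we may also assume that on each of them $P_{z_k}$ converges in $C^r$ to a member $P$ of $\mathcal L_Q$. It follows that
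\begin{equation}\label{limrel}
\hat F=P\hat F\quad\text{in the interior of each regular cube.}
\end{equation}
Let $W$ be built from these cubes and these limits, as in Step 2. The other cubes have measure at most $\eps$, and $\dim W=\lim\operatorname{tr}P_{z_k}$ inside the regular ones. So \eqref{total} gives
\begin{equation}\label{total2}
\int\dim W(\xi)\,d\xi\leq(D_0+2\eps)M .
\end{equation}

\smallskip
\emph{Step 4: passing to a quotient.} The function $W$ need not satisfy \eqref{cslope}, but a nonzero quotient of it does. For a subspace $Y\subset\C^M$ let
$$\Delta(Y)=\int\dim(W(\xi)\cap Y)\,d\xi-(D_0+3\eps)\dim Y ,$$
and choose $Y_0$ with $\Delta(Y_0)>\sup\Delta-\eps$. We have $\Delta(0)=0$ and, by \eqref{total2}, $\Delta(\C^M)\leq-\eps$. Hence $Y_0\neq\C^M$. Let $\pi:\C^M\to\C^{M'}$ be surjective with kernel $Y_0$, so that $M'\geq1$, and define $W'$ by \eqref{Wprime}.

If $Y'\subset\C^{M'}$ is nonzero and $Y=\pi^{-1}(Y')$, then
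$$\dim(\pi W(\xi)\cap Y')=\dim(W(\xi)\cap Y)-\dim(W(\xi)\cap Y_0).$$
Integrating,
$$\int\dim(W'(\xi)\cap Y')\,d\xi=\Delta(Y)-\Delta(Y_0)+(D_0+3\eps)\dim Y'\leq t\dim Y' .$$
Thus $W'$ satisfies \eqref{cslope}.

Finally, we check that $\pi\hat F$ is subordinate to $W'$. If $\xi_0\notin B'$, take $N=I$. If $W'(\xi_0)=\C^{M'}$, take $N=0$. In the remaining case, $\xi_0$ is interior to a regular cube and $\pi P$ has constant rank near $\xi_0$. The projection $N(\xi)$ onto $(\pi W(\xi))^\perp$ is then $C^r$ near $\xi_0$, and \eqref{limrel} gives $N\pi\hat F=N\pi P\hat F=0$ there.

Since $\pi F$ vanishes on $\Lambda$, the choice of $\Lambda$ in Step 2 implies that $\pi F=0$. As $\pi\neq0$, this contradicts \eqref{indep}, and the theorem is proved.
\end{proof}

\section{The sum of two SISs with incommensurate lattices}\label{sec6}

In this section $n=1$ and $a,b>0$ have irrational ratio. We write $S_a(\phi)$ for the closed span of the translates $\phi(\cdot-ak)$, $k\in\Z$. On a half-open interval $I$ of length $1/a+1/b$ we will use the map
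$$R(\eta)=\begin{cases}\eta+1/a&\text{if }\eta+1/a\in I,\\ \eta-1/b&\text{otherwise.}\end{cases}$$
It is an irrational rotation of $I$. So it is ergodic and has no finite orbit.

\begin{proposition}\label{two}
Let $\phi,\psi$ be bandlimited functions in $L^2(\R)$ such that $\hat\phi\hat\psi\neq0$ a.e.\ on an interval $I$ of length $1/a+1/b$. Then
$$d\big(\overline{S_a(\phi)+S_b(\psi)}\big)=\frac1a+\frac1b .$$
\end{proposition}

\begin{proof}
For a.e.\ $\xi$, neither $\hat\phi$ nor $\hat\psi$ vanishes on $(\xi+H)\cap I$. A linear relation among the $v_{j,c}(\xi)$ is an identity $m_1\hat\phi+m_2\hat\psi=0$ on $\xi+H$. Here $m_1$ and $m_2$ have periods $1/a$ and $1/b$, and each is nonzero on only finitely many cosets of its period lattice. The two functions have the same support in $I$. This support is finite and is mapped into itself by $R$, so it is empty. Every coset meets $I$, and hence $m_1=m_2=0$. Now apply Proposition \ref{count}.
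\end{proof}

As a consequence, an arbitrarily small uncertainty in the period can double the critical density.

\begin{corollary}
Let $\hat\phi$ be piecewise analytic and nonzero a.e.\ on $[-s,s]$ for some $s>1$. Let $0<a_{\min}<a_{\max}$ and
$$\chi=\bigcup_{a_{\min}\leq a\leq a_{\max}}S_a\big(\phi(\cdot/a)\big).$$
Then the critical density for stable sampling on $\chi$ is $2/a_{\min}$, while for the space of period $a$ alone it is $1/a$.
\end{corollary}

\begin{proof}
The union is tame, and $D(\chi)\leq2/a_{\min}$ by Proposition \ref{count}. For the reverse inequality, apply Proposition \ref{two} with $a=a_{\min}$ and $b>a$ close to $a$. A single space has mean dimension $1/a$, again by Proposition \ref{count}. Theorem \ref{main} gives the conclusion.
\end{proof}

We end with an example in which Theorem \ref{main} applies although the sum is not closed. As in \cite{AC09}, we use the fact that $U+V$ is closed if and only if the cosine of the Friedrichs angle between $U$ and $V$ is less than $1$ (see \cite{Deu95}).

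\begin{example}
Let $\hat\phi$ be the indicator function of an interval $I$ of length $1/a+1/b$, or of any bounded interval containing $I$. Put $U=S_a(\phi)$ and $V=S_b(\phi)$. If $f\in U\cap V$, then $\hat f=m_1\hat\phi=m_2\hat\phi$, where $m_1$ and $m_2$ have periods $1/a$ and $1/b$. The restriction of $\hat f$ to $I$ is invariant under $R$, so it is constant. Thus $U\cap V=\C\phi$.

Choose integers $k_i,l_i\to\infty$ with $ak_i-bl_i\to0$, and let $u_i=\phi(\cdot-ak_i)\in U$ and $v_i=\phi(\cdot-bl_i)\in V$. Then $\|u_i-v_i\|\to0$, while $\|u_i\|=\|v_i\|=\|\phi\|$ and the components of $u_i$ and $v_i$ along $\phi$ tend to zero. The cosine of the Friedrichs angle is therefore $1$, and $U+V$ is not closed. Nevertheless, by Theorem \ref{main} and Proposition \ref{two}, the union $U\cup V$ admits stable sampling at every density above $1/a+1/b$, and at no smaller density.
\end{example}

\end{document}
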